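\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bs}{\boldsymbol{s}}
\allowdisplaybreaks

\begin{document}

\title{Linear Capacity of Private Information Retrieval with Arbitrary Coded Side Information and Asymmetric Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user wants to retrieve one of $K$ messages privately from $N\geq 1$ non-colluding servers, each of which stores all the messages. Before choosing its demand, the user has acquired coded side information whose coding coefficients are hidden from the servers. We ask how much download the best side information of a given size can save. For linear side information and linear answers, over any finite field and with any message length, we answer this question exactly for all $N$, all $K$, and all sizes. In fact, we determine the whole region of side information sizes and per-server download costs. This solves, for linear protocols, the problem of private information retrieval under asymmetric traffic of Banawan and Ulukus, whose solution was known for $K\leq 3$. The converse multiplies the answers by Reed--Solomon codes, and the achievability re-encodes pools of interference by MDS codes. When the size of the side information is at most $1/(N+1)$ of a message, the proposed protocol is optimal among nonlinear protocols as well.
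\end{abstract}

\section{Introduction}
Private information retrieval (PIR) lets a user download one of $K$ messages while no server learns which one~\cite{Chor}. With $N$ non-colluding replicated servers, the minimum download is $1+1/N+\dots+1/N^{K-1}$ times the size of a message~\cite{SJ}, which is the entire database for $N=1$. Side information that is hidden from the servers reduces this cost. It may consist of whole messages~\cite{Kadhe,WHS} or of uncoded pieces of every message~\cite{WBU}. (See~\cite{Tandon} for side information that the servers know.) Heidarzadeh, Kazemi, and Sprintson~\cite{HKS} introduced \emph{coded} side information in the form of one random linear combination of $M$ messages, and found the single-server capacity when the demand lies outside, or inside, the support of this combination. Later works treated multiple servers~\cite{KKHS} and privacy of the support~\cite{HKSj,LJ}.

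The results of~\cite{HKS} show that the value of side information depends strongly on how it is coded. One combination always occupies the space of one message, yet the download ranges from one message to about half of the database. It is natural to ask which side information of a given size is best, and what download it permits. We study this question for side information that is acquired independently of the demand, e.g., from a trusted party before the demand arises.

Such side information behaves like the answer of one more server that is queried in advance, a viewpoint familiar from offline/online PIR~\cite{CK}. Since its size may be very different from that of the other answers, we are led to PIR under asymmetric traffic, which was posed by Banawan and Ulukus~\cite{BU}. They gave inner and outer bounds that meet for $K\leq 3$. For $K\geq 4$ the bounds differ even with two servers, and to our knowledge the problem has been open for linear protocols too.

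\subsection{Main Contributions}
We show that the cost region of linear protocols is a polyhedron generated by explicit points, for every $N\geq1$ and $K\geq 2$ (Theorem~\ref{thm:region}). This gives the exact linear tradeoff between the size of the side information and the total download, with a closed form for a single server (Theorem~\ref{thm:tradeoff}). For size $T\leq 1/(N+1)$ we obtain the capacity with no linearity assumption (Theorem~\ref{thm:general}). In this range, side information chosen without knowing the demand is as useful as a fraction $T$ of the demand itself. We do not settle whether nonlinear protocols can improve on other parts of the region.

The main new tool is in the converse. We associate with any linear answer a list of ``sum sizes,'' read off from the dimensions of its products with Reed--Solomon codes, and prove that these sizes obey the counting constraints satisfied by plain sums of message symbols. The sizes are the controllability indices of linear systems theory~\cite{Brunovsky}. Products with Reed--Solomon codes were previously used to construct PIR protocols~\cite{FH}.

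Our protocol builds on the sums and random precoding of~\cite{SJ,SJT} and on the idea of~\cite{BU} that a lightly loaded server should return only long sums. In~\cite{BU}, the first sums of such a server draw on single symbols and on the sums of the preceding round. We use an MDS code to draw on all shorter sums. The two constructions have the same costs when $N=1$ or $K\leq 3$.

\section{Problem Formulation}
Let $N\geq 1$, $K\geq 2$, and $m\geq 1$ be integers, let $\F_q$ be a finite field, and write $[i]\triangleq\{1,\dots,i\}$. Each of $N$ servers stores $X=(X_1,\dots,X_K)$, where the messages $X_k$ are independent and uniform over $\F_q^m$. Let $L\triangleq m\log_2 q$. The user wants $X_W$, where the \emph{demand index} $W$ is uniform over $[K]$.

The \emph{side information} $A_0$ is a function of $X$ and of a random variable $Q_0$ that is known only to the user and is independent of $(W,X)$. For instance, $Q_0$ may be the list of coefficients of some linear combinations. The function and the distribution of $Q_0$ are part of the design.

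Given $(W,Q_0)$, the user generates random queries $Q_1,\dots,Q_N$, independently of $X$. All $Q_n$ take finitely many values. Server $n$ receives $Q_n$ and returns an answer $A_n$, which is a function of $(Q_n,X)$. The \emph{privacy condition} is
\[
I(W;Q_n)=0,\quad n\in[N],
\]
and the \emph{recoverability condition} is
\[
H(X_W\mid W,Q_0,\dots,Q_N,A_0,\dots,A_N)=0.
\]
We call this problem \emph{PIR with Arbitrary Coded Side Information (PIR-ACSI)}, and we call a design that meets both conditions a \emph{protocol}. A protocol is \emph{linear} if $A_n$ is an $\F_q$-linear function of $X$ for each $0\leq n\leq N$ and each value of $Q_n$.

The \emph{cost vector} of a protocol is $(D_0,\dots,D_N)$, where
\[
D_n\triangleq H(A_n\mid Q_n)/L.
\]
Here $D_0$ is the \emph{size} of the side information, and $D_1+\dots+D_N$ is the \emph{download cost}. The \emph{cost region} is the closure of the set of vectors that are componentwise at least the cost vector of some protocol, for some $m$. Let $D(T)$ be the minimum of $D_1+\dots+D_N$ over the points of this region with $D_0=T$. The \emph{capacity} is $1/D(T)$. Restricting to linear protocols defines the \emph{linear cost region}, $D_{\rm lin}(T)$, and the \emph{linear capacity} $1/D_{\rm lin}(T)$.

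We refer to the side information and the servers together as the \emph{sources} $0,1,\dots,N$. Unless stated otherwise, $n$ and $n'$ range over all sources. The model is symmetric in the sources: any joint distribution in which each $Q_n$ is independent of $W$ can be realized by drawing $Q_0$ first. Thus the cost region is also the region of download costs of PIR with $N+1$ servers and no side information, which is the problem of~\cite{BU}. Our converse allows answer lengths that depend on the query, and our protocol has fixed lengths.

\section{Main Results}
A \emph{start vector} is a vector $\bs=(s_0,\dots,s_N)$ with entries in $\{0,\dots,K\}$, at least one of which is zero. It specifies that source $n$ supplies only sums of more than $s_n$ messages. Given $\bs$, define numbers $x_{n,j}$ for $j=1,\dots,K$ in turn, writing $\bar x_{n,j}\triangleq\sum_{n'\neq n}x_{n',j}$:
\begin{equation}\label{eq:x}
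x_{n,j}\triangleq
\begin{cases}
0, & j\leq s_n,\\
1, & j=s_n+1=1,\\[2pt]
\displaystyle\sum_{i=1}^{s_n}\frac{\binom{K-2}{i-1}}{\binom{K-2}{s_n-1}}\,\bar x_{n,i}, & j=s_n+1\geq 2,\\[8pt]
\bar x_{n,j-1}, & j>s_n+1.
\end{cases}
\end{equation}
Let $\Lambda\triangleq\sum_{n,j}\binom{K-1}{j-1}x_{n,j}$, and let $P(\bs)$ be the point with coordinates
\[
P_n(\bs)\triangleq\frac{1}{\Lambda}\sum_{j=1}^K\binom{K}{j}x_{n,j},\quad 0\leq n\leq N.
\]

\begin{theorem}\label{thm:region}
For all $N\geq 1$, $K\geq 2$, and $q$, the linear cost region of PIR-ACSI consists of the vectors that are componentwise at least some convex combination of the points $P(\bs)$.
\end{theorem}

The proof is in Section~\ref{sec:linear}. We first show that no linear protocol has a smaller weighted cost than the best point $P(\bs)$, and then construct a protocol for each $\bs$.

\begin{theorem}\label{thm:tradeoff}
For $0\leq T\leq K$, the function $D_{\rm lin}(T)$ is the lower convex envelope of the $2K$ points $\big(P_0(\bs),\sum_{n=1}^N P_n(\bs)\big)$ with $\bs=(s,0,\dots,0)$ or $\bs=(0,s,\dots,s)$, $s\in[K]$.

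For $N=1$, these points are $(0,K)$, $(K,0)$, and $(t_s,u_s)$ and $(u_s,t_s)$ for $s\in[K-1]$, where
\[
t_s=\frac{K\binom{K-2}{s-1}+B_{s+1}}{\binom{K-2}{s-1}+B_s},\qquad
u_s=\frac{B_s}{\binom{K-2}{s-1}+B_s},
\]
and $B_s\triangleq\sum_{j=s}^{K-1}\binom{K-1}{j}$.
\end{theorem}

For $N=1$ these are the corner points of the two-server protocol of~\cite{BU}, which is therefore optimal among linear protocols for every $K$. As an example, for $K=4$ we get $D_{\rm lin}(5/4)=37/48$, whereas the outer bound of~\cite{BU} gives $D(5/4)\geq 3/4$.

\begin{theorem}\label{thm:general}
For $0\leq T\leq 1/(N+1)$, with nonlinear side information and answers allowed,
\[
D(T)=D_{\rm lin}(T)=(1-T)\Big(1+\frac1N+\dots+\frac1{N^{K-1}}\Big).
\]
\end{theorem}

The converse for Theorem~\ref{thm:general} is an instance of the outer bound of~\cite{BU}. The new part is that it is attained on this whole interval when $N\geq 2$ and $K\geq 4$. Theorems~\ref{thm:tradeoff} and~\ref{thm:general} are proved in Section~\ref{sec:tradeoff}.

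\section{The Linear Cost Region}\label{sec:linear}

\subsection{Proof of Converse for Theorem~\ref{thm:region}}
Identify $y=(y_1,\dots,y_K)\in(\F_q^m)^K$ with the linear form $\sum_k\langle y_k,X_k\rangle$. In a linear protocol, $Q_n$ determines the subspace $\cA_n$ of forms that can be computed from $A_n$, and $D_n=\mathbb{E}[\dim\cA_n]/m$. Let $\cX_w$ be the space of forms with $y_k=0$ for all $k\neq w$. The recoverability condition says that $\cX_W\subseteq\sum_n\cA_n$ with probability one. Dimensions and inclusions are preserved by extending scalars, so we may work over a field $\F$ that contains $K$ distinct elements $z_1,\dots,z_K$.

Let $p_k(y)\triangleq y_k$, let $\pi_w$ be the map that sets $y_w$ to zero, and let
\[
Gy\triangleq(z_1y_1,\dots,z_Ky_K).
\]
For a subspace $\cA$ and an integer $\lambda\geq 0$, define
\[
\cA^{(\lambda)}\triangleq\cA+G\cA+\dots+G^{\lambda-1}\cA,\qquad
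\psi_\lambda(\cA)\triangleq\dim\cA^{(\lambda)},
\]
with $\cA^{(0)}=\{0\}$. Thus $\cA^{(\lambda)}$ is the blockwise product of $\cA$ with a Reed--Solomon code. The maps $\pi_w$ and $G-z_w$ both have kernel $\cX_w$, and $\pi_w$ commutes with $G$. Hence
\begin{align}
\psi_\lambda(\pi_w\cA)&=\psi_\lambda(\cA)-\dim\big(\cA^{(\lambda)}\cap\cX_w\big)\label{eq:ker}\\
&=\dim\big((G-z_w)\cA^{(\lambda)}\big).\label{eq:shift}
\end{align}

If $\cA$ is spanned by one form that involves exactly $j$ messages, then $\psi_\lambda(\cA)=\min(\lambda,j)$. The next lemma shows that every subspace can be compared with a collection of such forms.

\begin{lemma}\label{lem:sizes}
For every subspace $\cA$ there are integers $\alpha_1,\dots,\alpha_K\geq 0$ such that, for all $\lambda\geq 0$,
\begin{align}
\psi_\lambda(\cA)&=\sum_j\min(\lambda,j)\,\alpha_j,\label{eq:s1}\\
\sum_k\dim p_k(\cA)&=\sum_j j\,\alpha_j,\label{eq:s2}\\
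\sum_w\psi_\lambda(\pi_w\cA)&\geq K\psi_\lambda(\cA)-\sum_{j\leq\lambda}j\,\alpha_j.\label{eq:s3}
\end{align}
\end{lemma}

\begin{proof}
Write $\psi_\lambda=\psi_\lambda(\cA)$ and $\Delta_\lambda=\psi_\lambda-\psi_{\lambda-1}$. For $\lambda\geq1$, the map $G$ induces a surjection from $\cA^{(\lambda)}/\cA^{(\lambda-1)}$ onto $\cA^{(\lambda+1)}/\cA^{(\lambda)}$, so $\Delta_\lambda$ is nonincreasing. By Lagrange interpolation, $\cA^{(\lambda)}=p_1(\cA)\times\dots\times p_K(\cA)$ for all $\lambda\geq K$. Thus $\Delta_{K+1}=0$, and $\alpha_j\triangleq\Delta_j-\Delta_{j+1}$ satisfies~\eqref{eq:s1}. Taking $\lambda=K$ gives~\eqref{eq:s2}.

Now fix $\lambda$, and let $\cE\triangleq\bigoplus_w(\cA^{(\lambda)}\cap\cX_w)$. This space is $G$-invariant, so the same surjection argument applies modulo $\cE$. That is, the sequence
\[
\bar\psi_i\triangleq\dim\big((\cA^{(i)}+\cE)/\cE\big)
\]
starts at $\bar\psi_0=0$ and has nonincreasing increments. Therefore $\bar\psi_\lambda\geq\lambda(\bar\psi_{\lambda+1}-\bar\psi_\lambda)$. Since $\cE\subseteq\cA^{(\lambda)}$, this reads $\psi_\lambda-\dim\cE\geq\lambda\Delta_{\lambda+1}$, and so
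\[
\dim\cE\leq\psi_\lambda-\lambda\sum_{j>\lambda}\alpha_j=\sum_{j\leq\lambda}j\,\alpha_j.
\]
Summing~\eqref{eq:ker} over $w$ gives~\eqref{eq:s3}.
\end{proof}

\begin{lemma}\label{lem:recover}
If $\cX_w\subseteq\sum_{n'}\cA_{n'}$, then for every source $n$ and every $\ell\geq 1$,
\[
\ell m+\psi_\ell(\pi_w\cA_n)\leq\sum_{\lambda=1}^{\ell}\sum_{n'}\big[\psi_\lambda(\cA_{n'})-\psi_{\lambda-1}(\pi_w\cA_{n'})\big].
\]
\end{lemma}

\begin{proof}
Let $\cJ\triangleq\sum_{n'}\cA_{n'}$, so that $\cJ^{(\lambda)}=\sum_{n'}\cA_{n'}^{(\lambda)}$. For $\lambda\geq 1$, addition induces a surjection
\[
\bigoplus_{n'}\frac{\cA_{n'}^{(\lambda)}}{(G-z_w)\cA_{n'}^{(\lambda-1)}}\longrightarrow\frac{\cJ^{(\lambda)}}{(G-z_w)\cJ^{(\lambda-1)}}.
\]
By~\eqref{eq:shift}, the dimension on the left is the inner sum in the lemma. Since $\cX_w\subseteq\cJ^{(\lambda)}$, equations~\eqref{eq:ker} and~\eqref{eq:shift} show that the dimension on the right is
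\[
m+\psi_\lambda(\pi_w\cJ)-\psi_{\lambda-1}(\pi_w\cJ).
\]
Sum over $\lambda\in[\ell]$ and use $\psi_\ell(\pi_w\cJ)\geq\psi_\ell(\pi_w\cA_n)$.
\end{proof}

Fix a linear protocol. Let $\alpha_{n,j}$ be the expectation of the number $\alpha_j$ that Lemma~\ref{lem:sizes} assigns to $\cA_n$, divided by $m$. By~\eqref{eq:s1} with $\lambda=1$, we have $D_n=\sum_j\alpha_{n,j}$. Define
\begin{equation}\label{eq:ab}
\begin{aligned}
a_{n,j}&\triangleq\frac{j}{K}\,\alpha_{n,j}, & b_{n,j}&\triangleq\frac{K-j}{K}\,\alpha_{n,j},\\
\delta&\triangleq\sum_{n,j}a_{n,j}-1, & \bar b_{n,j}&\triangleq\sum_{n'\neq n}b_{n',j}.
\end{aligned}
\end{equation}
One may think of $a_{n,j}$ and $b_{n,j}$ as the amounts of sums of $j$ messages with and without the demand. Note that $b_{n,K}=0$.

Let $\Phi$ be the set of nondecreasing concave functions $\phi$ on $\{0,\dots,K-1\}$ with $\phi(0)=0$.

\begin{lemma}\label{lem:constraints}
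Every linear protocol satisfies $\delta\geq 0$ and, for all sources $n$ and all $\phi\in\Phi$,
\begin{equation}\label{eq:constraint}
\sum_{j=1}^{K}\phi(j-1)\,a_{n,j}\leq\phi(K-1)\,\delta+\sum_{j=1}^{K-1}\phi(j)\,\bar b_{n,j}.
\end{equation}
\end{lemma}

\begin{proof}
For each $n$, the index $W$ is uniform and independent of $\cA_n$. So~\eqref{eq:s2} gives $\mathbb{E}[\dim p_W(\cA_n)]=m\sum_ja_{n,j}$. By recoverability, the spaces $p_W(\cA_n)$ together span $\F^m$, and hence $\delta\geq0$.

By the same independence,~\eqref{eq:s1} and~\eqref{eq:s3} give
\begin{align*}
&\tfrac1m\mathbb{E}[\psi_\lambda(\pi_W\cA_n)]\\
&\qquad\geq\sum_j\big[\min(\lambda,j-1)\,a_{n,j}+\min(\lambda,j)\,b_{n,j}\big].
\end{align*}
Combining this bound for $\lambda-1$ with~\eqref{eq:s1}, we get, for $\lambda\geq1$,
\[
\tfrac1m\mathbb{E}\big[\psi_\lambda(\cA_{n})-\psi_{\lambda-1}(\pi_W\cA_{n})\big]\leq\sum_ja_{n,j}+\sum_{j\geq\lambda}b_{n,j}.
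\]
Take expectations in Lemma~\ref{lem:recover} with $w=W$. Use the first bound on its left side and the second on its right side. The terms $b_{n,j}$ of source $n$ cancel, which leaves
\[
\sum_j\min(\ell,j-1)\,a_{n,j}\leq\ell\delta+\sum_j\min(\ell,j)\,\bar b_{n,j}.
\]
For $\ell\in[K-1]$, this is~\eqref{eq:constraint} with $\phi=\min(\ell,\cdot)$. Every $\phi\in\Phi$ is a nonnegative combination of these functions.
\end{proof}

We next choose a function $\phi_n$ for each source. Let $r_j\triangleq(K-1-j)/(j+1)$, so that $b_{n,j}=r_{j-1}a_{n,j}$ and $r_{K-1}=0$. In formulas we set $\phi_n(K)\triangleq 0$; the conditions that define $\Phi$ do not involve this value.

\begin{lemma}\label{lem:prices}
For any weights $c_0,\dots,c_N>0$, there exist $\theta>0$, a start vector $\bs$, and $\phi_0,\dots,\phi_N\in\Phi$ such that, with
\begin{equation}\label{eq:v}
v_n(j)\triangleq\theta-c_n-r_j\Big(c_n-\sum_{n'\neq n}\phi_{n'}(j+1)\Big)
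\end{equation}
for $0\leq j\leq K-1$, the following hold:
\begin{itemize}
\item[(i)] $\sum_n\phi_n(K-1)\leq\theta$;
\item[(ii)] $\phi_n(j)\geq v_n(j)$, with equality if $j\geq s_n$;
\item[(iii)] $\phi_n$ is linear on $\{0,\dots,s_n\}$ if $s_n<K$, and $\phi_n=0$ if $s_n=K$.
\end{itemize}
If $c_1=\dots=c_N$, then $\bs$ can be chosen among the $2K$ vectors in Theorem~\ref{thm:tradeoff}.
\end{lemma}

\begin{proof}
For any $\theta\geq 0$, set $\phi_n(0)=0$, and use~\eqref{eq:v} and
\begin{equation}\label{eq:rec}
\phi_n(j)=\max\Big\{v_n(j),\ \frac{j}{j+1}\,\phi_n(j+1)\Big\}
\end{equation}
to define $\phi_n(j)$ for $j=K-1,\dots,1$. All values are continuous in $\theta$, and $\phi_n(K-1)=(\theta-c_n)^+$.

\emph{Choice of $\theta$.} There are at least two sources, so the equation $\sum_n(\theta-c_n)^+=\theta$ has a smallest positive root $\theta_1$. Property~(i) holds for all $\theta\leq\theta_1$. At $\theta=0$, every $v_n(0)$ is negative.

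At $\theta=\theta_1$, downward induction on $j\geq 1$ gives $\phi_n(j)=(\theta_1-c_n)^+$. Indeed, with these values the expression in parentheses in~\eqref{eq:v} is zero when $c_n<\theta_1$, and is nonnegative otherwise. It follows that $v_n(0)=\theta_1-c_n>0$ for some $n$. By continuity, we can fix $\theta\in(0,\theta_1)$ such that $\max_nv_n(0)=0$. Then $\phi_n\geq v_n$ on $\{0,\dots,K-1\}$.

\emph{Concavity.} Let $I_j\triangleq\{j,\dots,K-1\}$. We show by downward induction that every $v_n$ is nondecreasing and concave on $I_j$. This is trivial for $j=K-1$. Suppose that it holds for some $j\geq 1$. Unrolling~\eqref{eq:rec} gives
\[
\phi_n(i)=i\cdot\max_{i'\in I_i}\big(v_n(i')/i'\big)^+,\quad i\in I_j.
\]
If $\theta\leq c_n$, then $v_n\leq v_n(K-1)\leq0$ on $I_j$, so $\phi_n=0$ there.

If $\theta>c_n$, let $t$ maximize $v_n(i)/i$ on $I_j$; the maximum is positive. By concavity, $i\,v_n(i+1)-(i+1)v_n(i)$ is nonincreasing in $i$. Hence $v_n(i)/i$ is nonincreasing for $i\geq t$, and
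\begin{equation}\label{eq:shape}
\phi_n(i)=\begin{cases}i\,v_n(t)/t,& j\leq i\leq t,\\ v_n(i),& t\leq i\leq K-1.\end{cases}
\end{equation}
If $t<K-1$, the choice of $t$ also gives $v_n(t+1)-v_n(t)\leq v_n(t)/t$. So in both cases $\phi_n$ is nondecreasing and concave on $I_j$.

Consequently, $e_n(i)\triangleq c_n-\sum_{n'\neq n}\phi_{n'}(i)$ is nonincreasing and convex on $I_j$. It is nonnegative, since~(i) gives
\[
\sum_{n'\neq n}\phi_{n'}(K-1)\leq\theta-(\theta-c_n)^+\leq c_n.
\]
Setting $e_n(K)\triangleq e_n(K-1)$ preserves these three properties. The sequence $r_i$ has them too, and they are closed under products. Thus $v_n(i)=\theta-c_n-r_i\,e_n(i+1)$ is nondecreasing and concave on $I_{j-1}$, which completes the induction. The case $j=1$ of the description of $\phi_n$ shows that $\phi_n\in\Phi$.

\emph{Choice of $\bs$.} If $v_n(0)=0$, then $v_n(i)/i$ is nonnegative and nonincreasing, so $\phi_n=v_n$, and we set $s_n=0$. This happens for at least one source. If $v_n(0)<0$, we set $s_n=K$ when $\theta\leq c_n$, and otherwise we let $s_n$ be the smallest maximizer $t$ in~\eqref{eq:shape} for $j=1$. Then~(ii) and~(iii) hold.

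If $c_1=\dots=c_N$, this rule gives $s_1=\dots=s_N$. If it gives $\bs=(0,\dots,0)$, we replace $s_0$ by $1$, which preserves~(ii) and~(iii).
\end{proof}

\begin{lemma}\label{lem:converse}
Let $c_0,\dots,c_N>0$, and let $\theta$ and $\bs$ be as in Lemma~\ref{lem:prices}. Every linear protocol satisfies
\[
\sum_nc_nD_n\geq\theta=\sum_nc_nP_n(\bs).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:ab} and~\eqref{eq:v},
\[
c_n\alpha_{n,j}=\big(\theta-v_n(j-1)\big)a_{n,j}+b_{n,j}\sum_{n'\neq n}\phi_{n'}(j).
\]
Summing over $n$ and $j$ gives the identity
\begin{align}
\sum_{n,j}c_n\alpha_{n,j}=\theta(1+\delta)+\sum_n\Big[&\sum_{j}\phi_n(j)\,\bar b_{n,j}\nonumber\\
&-\sum_jv_n(j-1)\,a_{n,j}\Big].\label{eq:identity}
\end{align}
By~(ii) and Lemma~\ref{lem:constraints}, the $n$th bracket is at least $-\phi_n(K-1)\delta$. Together with~(i) and $\delta\geq 0$, this gives $\sum_nc_nD_n\geq\theta$.

The identity~\eqref{eq:identity} is valid for any array $(\alpha_{n,j})$. Apply it to $\alpha_{n,j}=\binom Kjx_{n,j}/\Lambda$, for which
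\[
a_{n,j}=\tbinom{K-1}{j-1}x_{n,j}/\Lambda,\quad b_{n,j}=\tbinom{K-1}{j}x_{n,j}/\Lambda,\quad\delta=0.
\]
If $s_n=K$, both sums in the $n$th bracket vanish. If $s_n<K$, then~\eqref{eq:x} gives $a_{n,j}=0$ for $j\leq s_n$, $a_{n,j+1}=\bar b_{n,j}$ for $s_n<j<K$, and
\[
s_n\,a_{n,s_n+1}=\sum_{i=1}^{s_n}i\,\bar b_{n,i},
\]
where we used $i\binom{K-1}{i}=(K-1)\binom{K-2}{i-1}$. By~(ii) and~(iii), the bracket again vanishes. Hence $\sum_nc_nP_n(\bs)=\theta$.
\end{proof}

By Lemma~\ref{lem:converse} and continuity, every linear protocol satisfies $\sum_nc_nD_n\geq\min_{\bs}\sum_nc_nP_n(\bs)$ for all nonnegative weights. The set in Theorem~\ref{thm:region} is closed, convex, and closed under increasing coordinates, so it is the intersection of these half-spaces. This proves the converse.

\subsection{Proof of Achievability for Theorem~\ref{thm:region}}
Fix a start vector $\bs$. Choose a positive integer $\kappa$ such that every $\kappa x_{n,j}$ is a multiple of $K!$. Let each message consist of $\kappa\Lambda$ symbols from a sufficiently large extension $\F$ of $\F_q$. Any $\F$-linear protocol is also $\F_q$-linear.

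A \emph{sum with support} $S\subseteq[K]$ is an expression $\sum_{k\in S}\langle y_k,X_k\rangle$ with coefficient vectors $y_k\in\F^{\kappa\Lambda}$. For every nonempty $S$, source $n$ supplies $\kappa x_{n,|S|}$ sums with support $S$. We call a sum \emph{free} if its support does not contain $W$.

\subsubsection*{Pool-and-Code (PC) Protocol}
The queries and answers are formed in four steps.

\emph{Step 1:} For each $k\neq W$, the user assigns distinct unit vectors to the occurrences of $X_k$ in the free sums of all sources. There are $\kappa\sum_{n,j}\binom{K-2}{j-1}x_{n,j}\leq\kappa\Lambda$ such occurrences. The user also assigns distinct unit vectors to the $\kappa\Lambda$ occurrences of $X_W$.

\emph{Step 2:} For each source $n$ and each nonempty $S\subseteq[K]\setminus\{W\}$, the user specifies the part of each sum with support $S\cup\{W\}$ that does not involve $X_W$.

If $|S|>s_n$, these parts are the $\kappa\bar x_{n,|S|}$ free sums with support $S$ of the other sources, each used once.

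For $|S|=s_n$, the user first forms one \emph{pool} for each such $S$. For every $I\subseteq[K]\setminus\{W\}$ with $1\leq|I|\leq s_n$, the free sums with support $I$ of the other sources are divided equally among the pools of the sets $S\supseteq I$. The user then multiplies the column of sums in each pool by a Vandermonde matrix with $\rho\triangleq\kappa x_{n,s_n+1}$ rows and distinct evaluation points. The $\rho$ results are the required parts.

\emph{Step 3:} The user draws independent uniformly random invertible matrices $R_1,\dots,R_K$, and replaces every coefficient vector $y_k$ by $R_ky_k$. The query $Q_n$ lists the coefficient vectors of the sums of source $n$, in a fixed order of supports, and $A_n$ lists the values of these sums.

\emph{Step 4:} From each sum that involves $X_W$, the user subtracts the combination of free sums chosen in Step~2. This leaves $R_W^{\mathsf T}X_W$, from which the user obtains $X_W$.

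\begin{lemma}\label{lem:ach}
The PC protocol is a linear PIR-ACSI protocol with cost vector $P(\bs)$.
\end{lemma}

\begin{proof}
Recoverability follows from Step~4. We claim that, for each $n$ and $k$, the coefficient vectors of $X_k$ at source $n$ are linearly independent. This is clear for $k=W$.

Let $k\neq W$ and $s=s_n$. If $k\in S$, the number of sums in the pool of $S$ that involve $X_k$ is
\[
\sum_{i=1}^{s}\frac{\binom{s-1}{i-1}}{\binom{K-1-i}{s-i}}\,\kappa\bar x_{n,i}
=\sum_{i=1}^{s}\frac{\binom{K-2}{i-1}}{\binom{K-2}{s-1}}\,\kappa\bar x_{n,i}=\rho.
\]
Any $\rho$ columns of the Vandermonde matrix are independent. So the $\rho$ coefficient vectors of $X_k$ produced from this pool form a basis for the span of the $\rho$ unit vectors that entered it. Each free sum is used at most once at source $n$: as one of its own sums, as a copy, or in a single pool. Different free sums carry different unit vectors, and the claim follows.

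After Step~3, the coefficient vectors of $X_k$ in $Q_n$ therefore form a uniformly random list of $\kappa\sum_j\binom{K-1}{j-1}x_{n,j}$ linearly independent vectors. These lists are independent for different $k$, whatever the value of $W$. Hence $Q_n$ is independent of $W$. For $n\in[N]$ this is the privacy condition. For $n=0$ it means that $Q_0$ can be drawn in advance, with the $R_k$ drawn later from their conditional distribution given $(W,Q_0)$.

Finally, source $n$ supplies $\kappa\sum_j\binom Kjx_{n,j}$ independent symbols, so $D_n=P_n(\bs)$.
\end{proof}

Splitting the messages and running independent PC protocols on the pieces achieves every rational convex combination of the points $P(\bs)$. This completes the proof of Theorem~\ref{thm:region}.

As an illustration, take $N=2$, $K=4$, and $\bs=(3,0,1)$, so that $\Lambda=12$; here $\kappa=1$ suffices. Call the messages $a,b,c,d$, and let $a$ be the demand. Server~1 supplies the free sums $b_1$, $c_1$, $d_1$, and $b_4+c_4+d_4$. Server~2 supplies $b_2+c_2$, $b_3+d_2$, and $c_3+d_3$. Each server also supplies the free sums of the other, each with a new symbol of $a$ added. One more symbol of $a$ comes directly from server~1.

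The seven free sums form the only pool of source~0, and each of $b,c,d$ occurs in it four times. Four MDS combinations of the pool, each with a new symbol of $a$ added, are thus distributed as four sums with full support and independent coefficient vectors. The cost vector is $(4,8,7)/12$.

\section{The Tradeoff between Side Information and Download}\label{sec:tradeoff}

\subsection{Proof of Theorem~\ref{thm:tradeoff}}
The $2K$ points and their convex combinations are achievable by Theorem~\ref{thm:region}. Conversely, take $c_0>0$ and $c_1=\dots=c_N>0$. By Lemmas~\ref{lem:prices} and~\ref{lem:converse}, one of these $2K$ points minimizes $c_0D_0+c_1\sum_{n\geq1}D_n$ over all linear protocols. Hence every pair $(D_0,\sum_{n\geq1}D_n)$ is componentwise at least a convex combination of them. The point $(K,0)$ is among them, so their lower convex envelope is nonincreasing on $[0,K]$ and equals $D_{\rm lin}$ there.

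Let $N=1$ and $\bs=(0,s)$ with $s\in[K-1]$. Multiply all $x_{n,j}$ by $\binom{K-2}{s-1}$, which does not change $P(\bs)$. The nonzero values are then $x_{0,1}=\binom{K-2}{s-1}$, $x_{1,j}=1$ for $j=s+1,s+3,\dots$, and $x_{0,j}=1$ for $j=s+2,s+4,\dots$. Pascal's rule gives $P(\bs)=(t_s,u_s)$. The start vector $(s,0)$ gives $(u_s,t_s)$ by symmetry, and $s=K$ gives $(K,0)$ and $(0,K)$.

\subsection{Proof of Theorem~\ref{thm:general}}
For the converse we use the recursion of~\cite{SJ,BU}. Consider any protocol, and for $0\leq k\leq K$ let
\[
d_k\triangleq\frac1L\sum_{n=1}^NH(A_n\mid Q_n,X_1,\dots,X_k).
\]
By privacy, no term changes if we condition on a value of $W$. Let $k<K$, condition on $W=k+1$, and write $Q$ and $A$ for the queries and answers of all sources. For each $n\in[N]$, recoverability gives
\begin{align*}
(D_0+d_k)L&\geq H(A\mid Q,X_1,\dots,X_k)\\
&=L+H(A\mid Q,X_1,\dots,X_{k+1})\\
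&\geq L+H(A_n\mid Q_n,X_1,\dots,X_{k+1}).
\end{align*}
Averaging over $n\in[N]$ yields $d_k\geq 1-D_0+d_{k+1}/N$. Since $d_K=0$, the download cost $d_0$ is at least $(1-D_0)\sigma$, where $\sigma\triangleq\sum_{i=0}^{K-1}N^{-i}$.

For achievability, take $s_1=\dots=s_N=0$ and $s_0\in\{K-1,K\}$. By~\eqref{eq:x}, $x_{n,j}=(N-1)^{j-1}$ for $n\in[N]$, with $0^0=1$. So the servers together contribute $N^K$ to $\Lambda$, and
\[
\sum_{n=1}^N\sum_{j=1}^K\binom Kjx_{n,j}=N^K\sigma.
\]
For $s_0=K$, the size is $0$ and the download cost is $\sigma$. For $s_0=K-1$,
\[
x_{0,K}=\sum_{i=1}^{K-1}\binom{K-2}{i-1}N(N-1)^{i-1}=N^{K-1},
\]
so the size is $1/(N+1)$ and the download cost is $N\sigma/(N+1)$. Both points lie on the line $(1-T)\sigma$, and the segment between them is achievable by Theorem~\ref{thm:region}.

\end{document}
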